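# Two-Point Instances Determine Variance-Adaptive Regret in Spectral-Risk Stackelberg Bandits, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the worst-case regret of cooperative Stackelberg bandits can be improved when rewards in $[0,1]$ have small tail variance. With $M$ action pairs and $K$ rounds, the expected regret of any algorithm, as a function of the tail variance, obeys an explicit inequality obtained from two-point rewards. We prove a converse for every bounded nonincreasing spectrum $\phi$: each function obeying the inequality is attainable, up to a factor $O(\sqrt{\log K}\log\log K)$ and an additive $\widetilde O(\|\phi\|_\infty M)$. An explicit spectrum shows that a factor of order $\sqrt{\log K/\log\log K}$ is necessary. As an application, for nonincreasing $\alpha$-Hölder spectra with $0\le\alpha\le1$, the worst multiplicative price of an unknown tail variance is $\widetilde\Theta((K/M)^{(1-\alpha)/(4-2\alpha)})$. We do not claim that the attaining algorithm is computationally efficient.

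## 1. Introduction

Risk-sensitive systems differ in how noisy their worst outcomes are. A service may degrade by a predictable amount, or it may collapse at random. A leader and a follower who learn to operate the first kind of system should expect to pay less for exploration.

Worst-case bounds do not separate these cases. Anonymous (2026) studies cooperative Stackelberg bandits with $A$ leader actions and $B$ follower actions. That paper obtains regret $\widetilde\Theta(\sqrt{ABK/\tau})$ for conditional value-at-risk (CVaR) at level $\tau$. Its upper bound replaces the variance of the shortfall by the worst-case value $\tau$. For other spectral risks (Acerbi, 2002), it gives only a Bernoulli lower bound.

Two questions remain. Which guarantees in terms of the actual tail variance can one algorithm offer simultaneously? Can rewards with many values rule out guarantees that Bernoulli rewards allow?

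We answer both for rewards in $[0,1]$ and bounded nonincreasing spectra. Scaled Bernoulli rewards constrain the regret of every algorithm through one inequality. Conversely, if a proposed bound $R(v)$ satisfies that inequality, then one algorithm achieves

$$\mathbb E[\mathrm{Reg}_\phi(K)]\le O\big(\sqrt{\log K}\log\log K\big)\,R(v)+\widetilde O(\|\phi\|_\infty AB)$$

for all $v$ at once, where $v$ bounds the tail variances. The main step extracts a scaled Bernoulli pair from any two nearby reward laws. Many-valued rewards can still be harder: we construct a spectrum for which the power $\sqrt{\log K}$ cannot be lowered.

Up to logarithms, questions about adaptation thus reduce to an inequality in three real variables. For a fixed $\tau\le1/2$, an unknown tail variance costs a factor $\widetilde\Theta((K/AB)^{1/4})$ under CVaR. The exponent falls as the cutoff at $\tau$ is smoothed, and it is zero for Lipschitz spectra.

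## 2. Model

In round $k$, the leader chooses $a_k$. The follower sees it and chooses $b_k$. Both then observe the pair and an independent reward from $\nu(a_k,b_k)$, a law on $[0,1]$. The horizon $K$ is known. Throughout,

$$M=AB\ge2,\qquad K\ge\max\{M,16\},\qquad N=K/M.$$

The letters $c,C$ denote positive universal constants, and tildes hide powers of $\log K$.

A spectrum is a Borel function $\phi\ge0$ on $[0,1]$ with integral one and $C_\phi=\sup\phi<\infty$. It is *risk-averse* if it is nonincreasing. Let $\Phi(p)=\int_0^p\phi$. A law $\nu$ with distribution function $F$ has utility

$$u(\nu)=\int_0^1\phi(s)F^{-1}(s)\,ds=\int_0^1\big(1-\Phi(F(t))\big)\,dt.$$

With $u^\star=\max_{a,b}u(\nu(a,b))$, the regret is $\mathrm{Reg}_\phi(K)=\sum_{k\le K}\big(u^\star-u(\nu(a_k,b_k))\big)$.

The *tail variance* of $\nu$ is

$$v(\nu)=\operatorname{Var}_{X\sim\nu}\int_X^1\phi(F(t))\,dt=\iint_{[0,1]^2}\phi(F(s))\phi(F(t))\,F(s\wedge t)\big(1-F(s\vee t)\big)\,ds\,dt.\tag{1}$$

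This is the classical formula for the asymptotic variance of the empirical utility (Stigler, 1974). For the mean it is the ordinary variance. For CVaR, $\phi(s)=\tau^{-1}\mathbb I\{s<\tau\}$ and $v(\nu)=\tau^{-2}\operatorname{Var}((c^\star-X)^+)$, where $c^\star$ is the lower $\tau$-quantile.

The *regret profile* of an algorithm is

$$\mathcal R(v)=\sup\big\{\mathbb E[\mathrm{Reg}_\phi(K)]:\ v(\nu(a,b))\le v\text{ for all }a,b\big\}.$$

For risk-averse spectra, an algorithm that is told $v$ can achieve $\widetilde O(\sqrt{vMK}+C_\phi M)$, as Corollary 9 shows. We therefore define the *price of adaptation* as

$$\rho_\phi=\inf_{\text{algorithms}}\ \sup_{v\ge0}\ \frac{\mathcal R(v)}{\sqrt{vMK}+C_\phi M}.$$

## 3. Lower Bound

All lower bounds hold even for a centralized, randomized planner.

Let $T_{\lambda,p}$ put mass $p$ at $0$ and mass $1-p$ at $\lambda$. Its utility is $\lambda(1-\Phi(p))$. Its tail variance is $\lambda^2w(p)$, where $w(p)=\phi(p)^2p(1-p)$. For $\lambda\in(0,1]$ and $0<q<p<1$, set

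$$\Delta=\lambda\big(\Phi(p)-\Phi(q)\big),\qquad v_0=\lambda^2w(p),\qquad v_1=\lambda^2\max\{w(p),w(q)\}.\tag{2}$$

A nondecreasing function $R:[0,\infty)\to[0,\infty)$ is *admissible* if, for every such triple with $\Delta>0$,

$$R(v_1)\ \ge\ K\Delta\exp\left(-\frac{R(v_0)\,\mathrm{kl}(p,q)}{M\Delta}\right).\tag{3}$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy. The inequality says that little exploration at variance $v_0$ forces large regret at variance $v_1$.

**Lemma 1 (two-point obstruction)** *For every spectrum and every algorithm, $16\mathcal R$ is admissible.*

Fix $\tau\in(0,1/2]$. For $\alpha\in[0,1]$ and $\eta\in(0,1/2]$, define the tapered spectra and the mean–CVaR mixtures

$$\phi_\alpha(s)=\frac{1+\alpha}{\tau^{1+\alpha}}(\tau-s)^\alpha\,\mathbb I\{s<\tau\},\qquad\psi_\eta=(1-\eta)\phi_0+\eta.$$

The spectrum $\phi_0$ is CVaR.

**Theorem 2 (price of adaptation)** *There is $c_\tau>0$, depending only on $\tau$, such that*

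$$\rho_{\phi_\alpha}\ge c_\tau N^{\frac{1-\alpha}{4-2\alpha}},\qquad\rho_{\psi_\eta}\ge c_\tau\min\{\eta^{-1/2},N^{1/4}\}.$$

Lemma 1 has two further consequences.

**Corollary 3 (CVaR trade-off)** *For CVaR with $\tau\le1/2$, every algorithm satisfies*

$$\big(\mathcal R(0)+M/\tau\big)\,\mathcal R(v)\ge c\,vMK\qquad\text{for all }v\in(0,1/\tau].$$

Hence an algorithm with worst-case regret $\widetilde O(\sqrt{MK/\tau})$ has regret $\widetilde\Omega(\sqrt{MK/\tau})-M/\tau$ on some instance whose tail variances are all zero.

**Corollary 4 (worst case)** *Let $\sigma_\phi=\operatorname{ess\,sup}_s\phi(s)\sqrt{s(1-s)}$. For every spectrum and all $N\ge N_0(\phi)$, every algorithm has $\sup_v\mathcal R(v)\ge c\,\sigma_\phi\sqrt{MK}$.*

The next bound uses rewards with many values. Let $s_0=0$ and $s_j=1-\frac32\,2^{-j}$ for $j\ge1$. The *staircase spectrum* equals $2^{1-j}$ on $[s_j,s_{j+1})$ and vanishes at $1$. It is risk-averse, with $C_\phi=2$.

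**Theorem 5 (staircase lower bound)** *For the staircase spectrum and all sufficiently large $N$, there is $v\ge N^{-3/4}$ such that every algorithm, even one that is told $v$, has*

$$\mathcal R(v)\ge c\sqrt{vMK\,\frac{\log N}{\log\log N}}.$$

## 4. Decentralized Profile-UCB

The algorithm takes an admissible function $R$ as its target. Replacing $R$ by $R+1$ preserves (3), so we assume $R\ge1$. For probabilities $p,q$, and for laws $\nu,\mu$ with distribution functions $F,G$, let

$$d(p,q)=\big|\arcsin\sqrt p-\arcsin\sqrt q\big|,\qquad d(\nu,\mu)=\sup_td(F(t),G(t)).$$

Set $\Gamma=16\sqrt{\log K}$ and $\ell=C_0\log\log K$, with $C_0$ from Lemma 6. A pair with $n\ge1$ samples and empirical law $\widehat\nu_n$ has index

$$U=\sup_\mu\left\{u(\mu)-\frac{\Gamma R(v(\mu))}{K}\exp\left(1+\frac{n\,d(\widehat\nu_n,\mu)^2}{\ell}\right)\right\},\tag{4}$$

where $\mu$ ranges over all laws on $[0,1]$. A candidate law is penalized when it fits the data poorly, and also when the target tolerates large regret under it. The index is universally measurable, being a supremum of a Borel function over a Polish space.

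**Algorithm 1: Stackelberg-Factorized Profile-UCB**

> **Input:** spectrum $\phi$, horizon $K$, admissible $R$.
>
> Both agents set $U(a,b)=+\infty$ for all pairs. In each round $k$:
>
> 1. The leader plays $a_k\in\arg\max_a\max_bU(a,b)$.
> 2. The follower plays $b_k\in\arg\max_bU(a_k,b)$.
> 3. Both observe the reward and recompute $U(a_k,b_k)$ by (4).

**Lemma 6 (uniform concentration)** *There is a universal $C_0\ge1$ such that, for i.i.d. samples from any $\nu$, the variable $Z=\max_{n\le K}n\,d(\widehat\nu_n,\nu)^2/\ell$ satisfies $\mathbb Ee^Z\le2$.*

**Lemma 7 (two-point extraction)** *Suppose that $d(\nu,\mu)\le\delta$, that $\delta^2\ge1/K$, and that $g=u(\mu)-u(\nu)>10C_\phi\delta^2$. Then some triple $(\lambda,p,q)$ in (2) satisfies*

$$\Delta\ge g/\Gamma,\qquad\mathrm{kl}(p,q)\le9\delta^2,\qquad v_0\le v(\nu),\qquad v_1\le\max\{v(\nu),v(\mu)\}.$$

*If $\phi$ is risk-averse, the same triple has $v_1\le v(\mu)$.*

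**Theorem 8 (upper bound)** *Let $\phi$ be risk-averse and let $R$ be admissible. For all $v\ge0$ simultaneously, Algorithm 1 satisfies*

$$\mathcal R(v)\le C\log\log K\,\Big(\sqrt{\log K}\,R(v)+C_\phi M\log K\Big).$$

*For an arbitrary spectrum, the same holds with $(\log K)^{3/2}$ in place of $\sqrt{\log K}$.*

By Lemma 1, every algorithm is therefore matched at all variance levels, up to these terms, by an instance of Algorithm 1.

**Corollary 9 (matching rates)**

1. *For every spectrum, worst-case expected regret $\widetilde O(\sigma_\phi\sqrt{MK}+C_\phi M)$ is attainable.*
2. *For risk-averse $\phi$ and any $\beta\ge C_\phi\log K$, the function $3(M\beta+Kv/\beta)$ is admissible. In particular, $\widetilde O(\sqrt{vMK}+C_\phi M)$ is attainable when $v$ is known.*
3. *If $\phi$ is risk-averse and $|\phi(s)-\phi(t)|\le H|s-t|^\alpha$ with $\alpha\in[0,1]$, then $\rho_\phi=\widetilde O\big((1+H)N^{(1-\alpha)/(4-2\alpha)}\big)$.*
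4. *For fixed $\tau\le1/2$,*

$$\rho_{\phi_\alpha}=\widetilde\Theta\Big(N^{\frac{1-\alpha}{4-2\alpha}}\Big),\qquad\rho_{\psi_\eta}=\widetilde\Theta\big(\min\{\eta^{-1/2},N^{1/4}\}\big).$$

Part 2 matches Corollary 3 up to logarithms. It also shows that the factor in Theorem 8 is nearly optimal. Take the staircase spectrum, $M\le\sqrt K$, $K$ large, and $v$ from Theorem 5. The choice $\beta=\sqrt{vN}\ge N^{1/8}$ gives an admissible function with $R(v)=6\sqrt{vMK}$, and the additive term in Theorem 8 is negligible. Every algorithm exceeds $R(v)$ by a factor $c\sqrt{\log K/\log\log K}$.

**Relation to prior work.** The model and the factorized public table come from Anonymous (2026). The single-agent CVaR rate is due to Wang et al. (2023). Prashanth and Bhat (2022) and Liang and Luo (2023) give confidence-bound algorithms for spectral risks. Chang (2026) proves asymptotic optimality on fixed instances. We instead characterize the attainable finite-horizon profiles.

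The constant $\sigma_\phi$ replaces $C_\phi\sqrt{u^\star}$ in Theorem 2 of Anonymous (2026), where $u^\star$ denotes a quantile of nearly maximal weight. That theorem needs a restriction on the spectrum: for $\phi(s)=\tau^{-1}\mathbb I\{s>1-\tau\}$, $K=M$ and small $\tau$, its bound exceeds $K$. Its CVaR rate is unaffected.

For the mean, Audibert et al. (2009) adapt to the variance at logarithmic cost. Trade-offs resembling Corollary 3 arise when the range or a moment bound is unknown (Hadiji and Stoltz, 2020; Genalti and Metelli, 2026; Do and Nguyen, 2026). Here the range is known, and the spectrum creates the trade-off.

Several of our tools are borrowed. Lemma 1 is the standard Bretagnolle–Huber argument. Subtracting a regret allowance from an index follows Lattimore (2015), and our regret decomposition follows Audibert and Bubeck (2009). Two-point characterizations in estimation appear in Donoho and Liu (1991) and Cai and Low (2005). Theorem 5 uses the moment matching of Lepski et al. (1999) and Cai and Low (2011).

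## 5. Numerical Illustration

We evaluate one triple directly, without simulation. Take $\tau=0.1$, $\lambda=1$, $p=0.101$, $q=0.099$ and $N=10^8$, so that $\mathrm{kl}(p,q)\approx2.23\times10^{-5}$.

By (3), a learner pays on the order of $\Delta/\mathrm{kl}(p,q)$ per pair to test $p$ against $q$, or risks $N\Delta$ per pair by skipping the test. Table 1 divides these costs by $\sqrt{v_0N}+C_\phi$ and $\sqrt{v_1N}+C_\phi$, respectively.

Table 1: One two-point test under three spectra.

| Spectrum | $\Delta$ | $v_0$ | $v_1$ | Test | Skip |
|---|---|---|---|---|---|
| Mean | 0.002 | 0.091 | 0.091 | 0.03 | 66 |
| Linear taper $\phi_1$ | 0.0001 | 0 | 0.0036 | 0.22 | 16 |
| CVaR $\phi_0$ | 0.01 | 0 | 8.92 | 45 | 33 |

Testing is affordable for the mean and for the linear taper. Under CVaR, both options cost many times the benchmark.

## 6. Discussion

Up to logarithms and an additive $\widetilde O(C_\phi M)$, scaled Bernoulli rewards account for every obstruction to bounds in terms of the largest tail variance. The price of adaptation depends on how the spectrum falls to zero. Tapering the CVaR cutoff linearly, or giving the mean a fixed positive weight, reduces that price from polynomial to polylogarithmic.

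For risk-averse spectra, a gap of $(\log\log K)^{3/2}$ remains between Theorems 5 and 8. We also leave open whether other spectra need the extra $\log K$, and when the index (4) can be computed efficiently.

## References

C. Acerbi. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26(7), 2002.

Anonymous. Tail-risk-aware learning in cooperative Stackelberg bandits. Under review for NExT-Game, 2026.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19), 2009.

T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. *Annals of Statistics*, 33(5), 2005.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2), 2011.

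J. Q. L. Chang. Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191, 2026.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

N. Etemadi. On some classical results in probability theory. *Sankhyā A*, 47, 1985.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. arXiv:2006.03378, 2020.

T. Lattimore. The Pareto regret frontier for bandits. In *NeurIPS*, 2015.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

H. Liang and Z.-Q. Luo. A distribution optimization framework for confidence bounds of risk measures. arXiv:2306.07059, 2023.

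P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

L. A. Prashanth and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 23, 2022.

S. M. Stigler. Linear functions of order statistics with smooth weight functions. *Annals of Statistics*, 2(4), 1974.

K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In *ICML*, 2023.

## Appendix A. Proofs

We number the pairs $x=1,\dots,M$ and write $n_x$ for the total number of plays of $x$. Each pair reads its rewards from its own i.i.d. sequence.

Let $m(p)=\sqrt{p(1-p)}$ and $d=d(p,q)$. In the coordinate $p=\sin^2\theta$, we have $dp/d\theta=2m$, and $m=\frac12\sin2\theta$ is 1-Lipschitz. Hence

$$|m(p)-m(q)|\le d,\qquad|p-q|\le d,\qquad|p-q|\le2d\min\{m(p),m(q)\}+d^2.\tag{5}$$

The Hellinger affinity of the two Bernoulli laws is $\cos d$. Jensen's inequality and the chi-square bound give

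$$d^2\le-2\log\cos d\le\mathrm{kl}(p,q)\le(p-q)^2/m(q)^2.\tag{6}$$

### A.1. Proof of Lemma 1

In the base instance, pair 1 pays the constant $\frac12\big(u(T_{\lambda,p})+u(T_{\lambda,q})\big)$. Every other pair has law $T_{\lambda,p}$ and gap $\Delta/2$. All tail variances are at most $v_0$, so some $x\ne1$ has

$$\mathbb E_0n_x\le\frac{2\mathcal R(v_0)}{(M-1)\Delta}\le\frac{4\mathcal R(v_0)}{M\Delta}.$$

The alternative instance changes pair $x$ to $T_{\lambda,q}$. Its tail variances are at most $v_1$, and pair 1 now has gap $\Delta/2$.

Let $E=\{n_1\le K/2\}$. Regret is at least $K\Delta/4$ on $E$ in the base instance, and on $E^c$ in the alternative. The chain rule for relative entropy and the Bretagnolle–Huber inequality give

$$2\mathcal R(v_1)\ge\frac{K\Delta}4\big(\mathbb P_0(E)+\mathbb P_1(E^c)\big)\ge\frac{K\Delta}8\exp\left(-\frac{4\mathcal R(v_0)\,\mathrm{kl}(p,q)}{M\Delta}\right).$$

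This implies (3) for $16\mathcal R$. ∎

### A.2. Proof of Theorem 2

Suppose $\mathcal R(v)\le\rho M(\sqrt{vN}+C_\phi)$ for all $v$. The fraction in the exponent of (3) is either at least one or less than one. Lemma 1 therefore gives

$$16\rho\ge\min\left\{\frac{\Delta/\mathrm{kl}(p,q)}{\sqrt{v_0N}+C_\phi},\ \frac{N\Delta/e}{\sqrt{v_1N}+C_\phi}\right\}.\tag{7}$$

For $p=\tau+\epsilon$ and $q=\tau-\epsilon$ with $0<\epsilon\le\tau/2$, we have $m(q)^2\ge3\tau/8$. By (6),

$$\mathrm{kl}(p,q)\le11\epsilon^2/\tau.\tag{8}$$

Let $r\in[1,N^{1/4}]$ be the claimed rate without its constant. Take $\lambda=1$ and $\epsilon=\tau r/(2\sqrt N)$. The constants below depend only on $\tau$.

For $\phi_\alpha$, we have $\Delta=(\epsilon/\tau)^{1+\alpha}$, $v_0=0$, $\sqrt{v_1}\lesssim\epsilon^\alpha$ and $\epsilon^\alpha\sqrt N\gtrsim1$. Thus (7) gives $\rho\gtrsim\min\{\epsilon^{\alpha-1},\epsilon\sqrt N\}$. Since $\epsilon\asymp N^{-1/(4-2\alpha)}$, both terms have order $r$.

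For $\psi_\eta$, we have $\Delta\gtrsim\epsilon$, $v_1\lesssim1$ and $\sqrt{v_0N}+C_\phi\lesssim\eta\sqrt N+1\le2\sqrt N/r^2$. Thus $\rho\gtrsim\min\{r^2/(\epsilon\sqrt N),\epsilon\sqrt N\}\gtrsim r$. ∎

### A.3. Proof of Corollary 3

Let $R=16\mathcal R$ and $\beta=R(0)/M+1/\tau$. Take $\lambda=\sqrt{v\tau}$, $\epsilon=\lambda/(11\beta)\le\tau/11$, $p=\tau+\epsilon$ and $q=\tau-\epsilon$. Then $v_0=0$, $v_1\le v$ and $\Delta=\lambda\epsilon/\tau$. By (8), the fraction in the exponent of (3) is at most $11\beta\epsilon/\lambda=1$. Hence $R(v)\ge K\Delta/e=Kv/(11e\beta)$. ∎

### A.4. Proof of Corollary 4

Choose a Lebesgue point $p\in(0,1)$ of $\phi$ with $\phi(p)m(p)\ge\sigma_\phi/2$. Take $\lambda=1$ and $q=p-m(p)/\sqrt N$. For large $N$, we have $\Delta\ge\sigma_\phi/(4\sqrt N)$ and $\mathrm{kl}(p,q)\le2/N$. By (3), the number $y=16\sup_v\mathcal R(v)/(K\Delta)$ satisfies $y\ge e^{-2y}$. Hence $y\ge1/3$. ∎

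### A.5. Proof of Theorem 5

All $o(1)$ terms are as $N\to\infty$, uniformly in $M$.

**Reward laws.** Let $J=\lfloor\frac14\log_2N\rfloor$ and $\gamma=2^{-1-3J/2}$. Set $y_0=0$ and $y_j=y_{j-1}+\gamma2^{3j/2}$ for $j\le J$, so that $y_J<1$.

For $\theta\in[-\frac14,\frac14]^J$, define $\nu_\theta$ as follows. Draw a label $j\ge1$ with probability $2^{-j}$. If $j>J$, output $y_J$. Otherwise output $y_{j-1}$ with probability $\frac12+\theta_j$ and $y_j$ with the remaining probability.

The distribution function equals $s_j+2^{-j}\theta_j$ on $[y_{j-1},y_j)$. For $|t|\le2^{-j}/4$, we have $\Phi(s_j+t)-\Phi(s_j)=2^{-j}(3t-|t|)$. Therefore

$$u(\nu_\theta)=u(\nu_0)+\gamma\sum_{j\le J}2^{-j/2}\big(|\theta_j|-3\theta_j\big).\tag{9}$$

On $[y_{j-1},y_j)$, we also have $\phi(F)\le2^{2-j}$ and $1-F\le2^{1-j}$. By (1),

$$v(\nu_\theta)\le32\gamma^2\sum_{i,j\le J}2^{-|i-j|/2}\le200\gamma^2J=:v.$$

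This choice satisfies $v\ge2^{-3J}\ge N^{-3/4}$.

**Priors.** For every sufficiently large even $h$, there are two laws on $[-1,1]$ whose first $h$ moments agree and whose expected absolute values differ by at least $1/(2h)$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's asymptotic $(0.28\ldots)/h$ for the best degree-$h$ approximation error of $|t|$. Call the laws $\pi_0$ and $\pi_1$, with the larger expected absolute value under $\pi_1$.

Set

$$h=2\lceil\log_2J\rceil,\qquad n=\lceil8N\rceil,\qquad\epsilon=\tfrac1{10}\sqrt{h/n},\qquad\Delta=\frac{\gamma\epsilon J}{8h}.$$

Under prior $i$, let $\theta_j=\epsilon2^{j/2}\zeta_j$, where the $\zeta_j$ are i.i.d. from $\pi_i$. For large $N$, all $|\theta_j|\le1/4$.

By (9), the two prior means of $u(\nu_\theta)$ differ by at least $4\Delta$. Each prior variance is at most $16\gamma^2\epsilon^2J=o(\Delta^2)$. Let $\bar u$ be the midpoint of the means. By Chebyshev's inequality, each of the following events has probability $1-o(1)$:

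$$u(\nu_\theta)\le\bar u-\Delta\ \text{ under prior }0,\qquad u(\nu_\theta)\ge\bar u+\Delta\ \text{ under prior }1.\tag{10}$$

**Indistinguishability.** Draw $\theta$ from a prior, then draw $n$ rewards and reveal their labels. The labels have the same law under both priors. By Chebyshev's inequality, with probability at least $1-2^{J+1}/n=1-o(1)$, each label $j\le J$ occurs $k_j\le2n2^{-j}$ times.

Condition on such labels. The groups are independent, and group $j$ consists of $k_j$ signs $\xi_i$ with conditional mean $2\theta_j$. Relative to uniform signs, their density given $\theta_j$ is

$$\prod_i(1+2\theta_j\xi_i)=\sum_l(2\theta_j)^le_l(\xi).$$

The elementary symmetric polynomials $e_l$ are orthogonal, with squared norms $\binom{k_j}l$. After averaging over the priors, the terms with $l\le h$ agree. By Cauchy–Schwarz, the squared total variation distance in group $j$ is at most

$$\sum_{l>h}\binom{k_j}l(4\epsilon^22^j)^l\le\sum_{l>h}\frac{(0.08h)^l}{l!}\le\sum_{l>h}4^{-l}\le4^{-h}.$$

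The two laws of the $n$ rewards are therefore within $J2^{-h}+o(1)=o(1)$ in total variation. This remains true after conditioning each prior on its event in (10). We use the conditioned priors from now on.

**Regret.** In the base environment, pair 1 pays the constant $\bar u$, and the other pairs are drawn independently from prior 0. Some fixed $x\ne1$ has $\mathbb E_0n_x\le K/(M-1)\le2N$, so $\mathbb P_0(n_x>n)\le1/4$. In the alternative, pair $x$ is drawn from prior 1 instead.

Couple the first $n$ rewards of pair $x$ so that they agree with probability $1-o(1)$, and share all other randomness. The two histories then agree with probability at least $3/4-o(1)$. For $E=\{n_1\le K/2\}$ and large $N$, it follows that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge1/2$.

Regret is at least $K\Delta/2$ on each of these two events. Every instance involved has tail variances at most $v$. Hence

$$\mathcal R(v)\ge\frac{K\Delta}8=\frac{K\gamma J}{640\sqrt{hn}}\ge c\sqrt{vMK\,J/h}.$$

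Since $J\asymp\log N$ and $h\asymp\log\log N$, the theorem follows. ∎

## Appendix B. Upper-Bound Proofs

### B.1. Proof of Lemma 6

By the quantile transform, it suffices to treat uniform samples. Let $S_n(t)$ count the samples in $[0,t]$ among the first $n$. Fix $z\ge1$, an integer $\bar n\ge1$ and $\bar t\in(0,1]$, and put $s=\bar n\bar t$.

For $n\le\bar n$, Bernstein's inequality gives $|S_n(\bar t)-n\bar t|\le\sqrt{2sz}+z$, except with probability $2e^{-z}$. On that event, $S_n(\bar t)\le2(s+z)$. Given $S_n(\bar t)$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives

$$\sup_{t\le\bar t}\big|S_n(t)-S_n(\bar t)\,t/\bar t\big|\le\sqrt{S_n(\bar t)z/2},$$

except with probability $2e^{-z}$. Thus $\sup_{t\le\bar t}|S_n(t)-nt|\le3(\sqrt{sz}+z)$, except with probability $4e^{-z}$.

Partial sums $W_n$ of independent vectors satisfy $\mathbb P(\max_n\|W_n\|>3y)\le3\max_n\mathbb P(\|W_n\|>y)$ (Etemadi, 1985). Hence, except with probability $12e^{-z}$,

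$$\max_{n\le\bar n}\sup_{t\le\bar t}|S_n(t)-nt|\le9(\sqrt{sz}+z).$$

Take a union bound over powers of two $\bar n\le2K$ and over $\bar t\in\{1,\frac12,\frac14,\dots,1/\bar n\}$. For given $(n,t)$, choose the smallest such $\bar n\ge n$, and then the smallest such $\bar t\ge t$.

- If $s\le z$, then $(\sqrt{S_n(t)}-\sqrt{nt})^2\le|S_n(t)-nt|\le18z$.
- If $s>z$, then $s>1$ and so $nt\ge s/4$. Hence $(\sqrt{S_n(t)}-\sqrt{nt})^2\le|S_n(t)-nt|^2/(nt)\le1296z$.

Apply the same argument to the reflected samples. Comparing an arc with its chord gives

$$d(p,q)^2\le2(\sqrt p-\sqrt q)^2+2(\sqrt{1-p}-\sqrt{1-q})^2.$$

With $Q=24(2+\log_2K)^2$, we obtain $\mathbb P(\ell Z>5184z)\le Qe^{-z}$. This bound is trivial for $z<1$. Integration gives $\mathbb E\exp(\ell Z/10368)\le2\sqrt Q$. By Jensen's inequality, $\mathbb Ee^Z\le2$ whenever $\ell\ge10368\log_2(2\sqrt Q)$, which holds for a universal $C_0$. ∎

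### B.2. Proof of Lemma 7

Let $F,G$ be the distribution functions of $\nu,\mu$. Put $D(t)=\Phi(F(t))-\Phi(G(t))$, so that $g=\int_0^1D$. Let $I=\{t\in[0,1]:m(F(t))\ge2\delta\}$. Outside $I$, (5) gives $|F-G|\le5\delta^2$. Therefore

$$\int_ID\ge g-5C_\phi\delta^2\ge g/2.$$

On $I$, (5) and (6) give

$$m(G)\ge m(F)/2\ge\delta,\qquad\mathrm{kl}(F,G)\le\big(2\delta+\delta^2/m(G)\big)^2\le9\delta^2.\tag{11}$$

In particular, the log-odds of $F$ and of $G$ lie in $[-\log K,\log K]$ on $I$.

Split $I$ into at most $3\log K$ sets $I_j$, on each of which the log-odds of $F$ vary by at most one. If $p\le p'$ have log-odds within one of each other, then $p(1-p')\ge e^{-1/2}m(p)m(p')$. The integrand in (1) is nonnegative, so Cauchy–Schwarz gives

$$v(\nu)\ge e^{-1/2}\sum_j\left(\int_{I_j}\sqrt{w(F)}\right)^2\ge\frac1{5\log K}\left(\int_I\sqrt{w(F)}\right)^2.$$

The same inequality holds for $\mu$ and $G$. On $I$, define

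$$\Lambda(t)=1+\sqrt{\frac{w(F(t))}{v(\nu)}}+2\sqrt{\frac{w(G(t))}{v(\mu)}}.$$

If a denominator is zero, its numerator vanishes almost everywhere on $I$. In that case we discard the null set and read the term as zero.

We have $\int_I\Lambda\le1+3\sqrt{5\log K}\le\Gamma/2$. Hence some $t\in I$ satisfies $D(t)/\Lambda(t)\ge g/\Gamma$. Take $\lambda=1/\Lambda(t)$, $p=F(t)$ and $q=G(t)$. Then $0<q<p<1$, and

$$\Delta\ge g/\Gamma,\qquad\lambda^2w(p)\le v(\nu),\qquad\lambda^2w(q)\le v(\mu)/4.$$

Together with (11), this proves the first claim. If $\phi$ is nonincreasing, then $\phi(p)\le\phi(q)$, and (11) gives $w(p)\le4w(q)$. Thus $v_1\le v(\mu)$. ∎

### B.3. Proof of Theorem 8

Fix an instance with tail variances at most $v$. Let pair $x$ have law $\nu_x$, gap $\Delta_x=u^\star-u(\nu_x)$, and variable $Z_x$ from Lemma 6. Let $x^\star$ be an optimal pair. Taking $\mu=\nu_{x^\star}$ in (4) shows that its index is always at least $u^\star-\varepsilon$, where

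$$\varepsilon=\Gamma R(v)e^{1+Z_{x^\star}}/K.$$

Pairs with $\Delta_x\le2\varepsilon$ contribute at most $2K\varepsilon$ to the regret. The expectation of this quantity is at most $4e\Gamma R(v)$.

Suppose a pair with $\Delta_x>2\varepsilon$ is played when it has $n\ge1$ samples. The two agents jointly maximize the index, so this pair's index exceeds $u(\nu_x)+\Delta_x/2$. Hence some $\mu$, with $z=n\,d(\widehat\nu_n,\mu)^2/\ell$, satisfies

$$g:=u(\mu)-u(\nu_x)>\frac{\Delta_x}2+\frac{\Gamma R(v(\mu))}Ke^{1+z}.\tag{12}$$

Since $g\le1$ and $\Gamma R\ge1$, we have $1+z\le\log K$. By the triangle inequality,

$$d(\nu_x,\mu)^2\le\delta^2:=2\ell(1+z)(1+Z_x)/n,$$

and $\delta^2\ge1/K$.

If $g\le10C_\phi\delta^2$, then (12) gives

$$n\Delta_x\le40C_\phi\ell(1+Z_x)\log K.\tag{13}$$

Otherwise, take the triple from Lemma 7. For risk-averse $\phi$, (12) gives $K\Delta/R(v_1)\ge e^{1+z}$. Rearranging (3) then yields

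$$R(v)\ge R(v_0)\ge\frac{M\Delta}{\mathrm{kl}(p,q)}\log\frac{K\Delta}{R(v_1)}\ge\frac{M\Delta_x(1+z)}{18\Gamma\delta^2}.$$

The factor $1+z$ cancels against the one in $\delta^2$, leaving

$$n\Delta_x\le36\Gamma\ell(1+Z_x)R(v)/M.\tag{14}$$

Apply (13) or (14) at the last play of each such pair, and charge at most one for each pair's first play. Since $\mathbb E(1+Z_x)\le\mathbb Ee^{Z_x}\le2$,

$$\mathbb E[\mathrm{Reg}_\phi(K)]\le4e\Gamma R(v)+M+80C_\phi M\ell\log K+72\Gamma\ell R(v).$$

This proves the first claim.

For an arbitrary spectrum, Lemma 7 gives $R(v_1)\le\max\{R(v),R(v(\mu))\}$. Inequality (12) and $\Delta_x/2>\varepsilon\ge e\Gamma R(v)/K$ imply

$$\log\frac{K\Delta}{R(v_1)}\ge1\ge\frac{1+z}{\log K}.$$

Thus (14) holds with an extra factor $\log K$, and the rest of the proof is unchanged. ∎

### B.4. Proof of Corollary 9

Write $d=d(p,q)$ and $m=\min\{m(p),m(q)\}$. Recall that $\mathrm{kl}(p,q)\ge d^2$, $\Delta\le1$ and $e^{-y}\le1/y$. For $R\ge1$, each of the following conditions therefore implies (3):

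- (a) $R(v_1)\ge K\Delta$;
- (b) $R(v_0)\ge M\Delta\,d^{-2}\log K$;
- (c) $R(v_0)R(v_1)\ge MK\Delta^2/d^2$.

In each part we exhibit an admissible function and apply Theorem 8.

**Part 1.** The substitution $s=\sin^2\theta$ gives $\Delta\le2\sigma_\phi d$. The constant function $1+2\sigma_\phi\sqrt{MK}$ satisfies (c).

**Part 2.** For risk-averse $\phi$, (5) gives $\Delta\le\lambda\phi(q)d(2m+d)$. If $m\le d$, then $\Delta\le3C_\phi d^2$, so (b) holds for any $R\ge3C_\phi M\log K$. If $m>d$, then

$$\Delta\le3\lambda\phi(q)md\le3d\sqrt{v_1}.\tag{15}$$

In this case $R(v_0)R(v_1)\ge9MKv_1$ gives (c). For known $v$, take $\beta=\max\{\sqrt{vN},C_\phi\log K\}$.

**Part 3.** Let $R(v)=\rho(\sqrt{vMK}+C_\phi M\log K)$, where

$$\rho=\max\Big\{5,\ \big(9HN^{(1-\alpha)/2}\big)^{1/(2-\alpha)}\Big\}.$$

Triples with $m\le d$ satisfy (b) as in part 2, so assume (15). There are three cases.

- If $\rho^2\phi(p)\ge9\phi(q)$, then $R(v_0)R(v_1)\ge\rho^2\lambda^2\phi(p)\phi(q)m^2MK$ gives (c).
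- If $d\le\rho/(3\sqrt N)$, then $K\Delta\le\rho\sqrt{v_1MK}$, which gives (a).
- Otherwise $\phi(p)\le\phi(q)/2$, so $\phi(q)\le2H(p-q)^\alpha\le2Hd^\alpha$. Using $m\le1/2$, we get $\Delta/d^2\le3Hd^{\alpha-1}\le9H(\sqrt N/\rho)^{1-\alpha}\le\rho$. Since $C_\phi\ge1$, this gives (b).

**Part 4.** The lower bounds are Theorem 2. Part 3 applies to $\phi_\alpha$ with $H=2\tau^{-2}$, and to $\psi_\eta$ with $\alpha=0$ and $H=1/\tau$. For $\psi_\eta$ we may also take $\rho=3\sqrt{C_\phi/\eta}$ in the proof of part 3. The first of its three cases then always applies, which gives the bound $\widetilde O(\eta^{-1/2})$. ∎
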